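# Finite and Second-Order Convergence for Optimal Noise in Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The most accurate additive noise under $(\varepsilon,\delta)$-differential privacy solves an infinite-dimensional linear program. Selvi, Liu and Wiesemann bound this program by two hierarchies of finite linear programs. They prove, without a rate, that the bounds meet as the support grows and the grid width $\beta$ vanishes.

We show that, under the same assumptions, the support need not grow. Every optimal noise distribution has bounded support, and beyond an explicit radius both hierarchies are exactly constant in the support, on every grid. For symmetric convex losses, the radius of the optimal noise exceeds that of the truncated Laplace mechanism by at most $e^{\varepsilon/2}+4$ sensitivities, and the order $e^{\varepsilon/2}$ cannot be improved. For these losses, the original gap has order exactly $\beta$. We give a lower bound that reduces the gap to $\mathcal O(\beta^2)$ for smooth losses and to $\mathcal O(\beta^2+\delta\beta)$ for convex losses, with examples that match both terms of our estimate. Bounded support and a first-order rate extend to vector-valued queries.

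**Keywords:** Differential Privacy; Optimal Noise; Linear Programming Hierarchies; Convergence Rates.

## 1 Introduction

A curator who publishes a statistic $f(D)$ of a confidential database $D$ can protect its contributors by reporting $f(D)+\tilde X$ for a random noise $\tilde X$. The report is $(\varepsilon,\delta)$-*differentially private* (DP; Dwork et al. 2006) if
$$\mathbb P[f(D)+\tilde X\in A]\le e^\varepsilon\,\mathbb P[f(D')+\tilde X\in A]+\delta$$
for all events $A$ and all databases $D,D'$ that differ in one record. We measure noise in units of the sensitivity of $f$, so that $|f(D)-f(D')|\le1$. Given a loss function $c$, the curator seeks a private noise that minimizes $\mathbb E[c(\tilde X)]$.

**Example 1.** A curator releases an average under $(1,10^{-6})$-DP and the $\ell_1$-loss $c(x)=|x|$. To optimize the noise numerically, she must choose a support and a grid. She would like to know in advance what each choice costs.

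For $\delta=0$ and symmetric increasing losses, staircase distributions are optimal (Geng and Viswanath 2016b; see also Soria-Comas and Domingo-Ferrer 2013). For $\delta>0$, Geng and Viswanath (2016a) derive lower bounds by duality, and Awan and Ramasethu (2023) prove anti-concentration inequalities. Geng et al. (2020) show that Laplace noise truncated to $[-R,R]$, where
$$R:=\frac1\varepsilon\log\Big(1+\frac{e^\varepsilon-1}{2\delta}\Big),$$
is asymptotically optimal for the $\ell_1$- and $\ell_2$-losses in high-privacy regimes. Alghamdi et al. (2022) and Gilani et al. (2025) optimize piecewise constant densities under divergence-based privacy criteria.

The closest work is that of Selvi, Liu and Wiesemann (2024), henceforth SLW. They construct upper and lower bounding linear programs with support radius $\Lambda$ and grid width $1/k$. Their Theorem 1 states that for each tolerance $\xi>0$, the gap is at most $\xi$ once $\Lambda$ and $k$ exceed thresholds that depend on $\xi$. They interpret this as a need to increase both parameters, and they leave multi-dimensional queries to future work. Their follow-up (Liu et al. 2026) turns to Gaussian mixtures. We are not aware of a convergence rate for the hierarchy, or of a proof that the true minimizers have bounded support.

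This paper makes three contributions.

*(i)* We prove that the convergence in $\Lambda$ is finite, with a threshold that depends on neither $\xi$ nor $k$ (Theorem 1). For symmetric convex losses, every optimal noise has radius at most $R+e^{\varepsilon/2}+4$ (Theorem 2), and both leading terms are needed (Proposition 1).

*(ii)* We show that the gap of SLW is of first order in $1/k$, and we give a lower bound with a second-order gap (Theorem 3 and Proposition 2). Kinks in the loss add a term of order $\delta/k$, which is unavoidable in general.

*(iii)* We give converging bounds, with a fixed support and an explicit rate, for queries of any dimension and any sensitivity norm (Theorem 4).

Section 2 studies the support, Section 3 the grid and Section 4 multi-dimensional queries. Section 5 concludes. All proofs appear in the e-companion.

**Notation.** We fix $\varepsilon>0$ and $\delta\in(0,1)$. We write $[\pm N]=\{-N,\dots,N\}$ and $x_+=\max\{x,0\}$. The Lebesgue measure of $I$ is $|I|$, and $\gamma|_B$ is the restriction of a measure $\gamma$ to $B$. The modulus of continuity of $c$ on $[-\rho,\rho]$ is $\omega_\rho(h)=\sup\{|c(x)-c(y)|:|x|,|y|\le\rho,\ |x-y|\le h\}$.

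## 2 Finite Convergence in the Support

Section 2.1 recalls the hierarchy. Section 2.2 treats all losses admitted by SLW, and Section 2.3 sharpens the result for symmetric convex losses.

### 2.1 The Noise Optimization Problem and its Bounds

We consider the following problem over Borel probability measures $\gamma$ on $\mathbb R$:
$$\text{minimize }\int c\,\mathrm d\gamma\quad\text{subject to}\quad\gamma(A)\le e^\varepsilon\gamma(A+t)+\delta\quad\forall\,|t|\le1,\ \forall A\text{ Borel}.\tag{P}$$
We use the same symbol for a problem and its optimal value, which is $+\infty$ if the problem is infeasible. Throughout, we impose the assumption of SLW.

**Assumption 1 (Loss Function).** The function $c:\mathbb R\to\mathbb R_+$ is continuous, and $c(x)\to\infty$ as $|x|\to\infty$.

For $k\in\mathbb N$, let $\beta=1/k$ and $I_i=[i\beta,(i+1)\beta)$. Let $\bar c_i$ and $\underline c_i$ be the average and the infimum of $c$ over $I_i$. For $\Lambda\in\mathbb N$, consider probability vectors $p$ on $\mathbb Z$ with
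$$\sum_{i\in[\pm\Lambda k]}(p_i-e^\varepsilon p_{i+j})_+\le\delta\qquad\forall j\in[\pm k].\tag{1}$$
The bounding problems are
$$\begin{aligned}\mathrm P(\Lambda,k)&=\min\Big\{\textstyle\sum_i\bar c_ip_i:\ p\text{ satisfies (1) and vanishes outside }[\pm\Lambda k]\Big\},\\ \mathrm D(\Lambda,k)&=\min\Big\{\textstyle\sum_i\underline c_ip_i:\ p\text{ satisfies (1) and vanishes outside }[\pm(\Lambda+1)k]\Big\}.\end{aligned}$$
SLW denote these values by $\mathrm P(\Lambda k,1/k)$ and $\mathrm D(\Lambda k,1/k)$. We have maximized over the events in their constraints, and we state their lower bound through its linear programming dual, as they do in their proofs.

### 2.2 General Loss Functions

Let $n=\lceil1/\delta\rceil$. By Assumption 1, there is an integer $\Lambda_0\ge n$ with
$$c(x)>2\Big(1+\frac{e^\varepsilon}\delta\Big)\max_{|y|\le n}c(y)\qquad\forall\,|x|\ge\Lambda_0.\tag{2}$$

**Theorem 1.** *The following statements hold.*

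*(i) Problem $\mathrm P$ has an optimal solution, and every optimal solution is supported on $[-\Lambda_0,\Lambda_0]$.*

*(ii) For every $k$, the values $\mathrm P(\Lambda,k)$ and $\mathrm D(\Lambda,k)$ are constant over $\Lambda\ge\Lambda_0$. We denote them by $\mathrm P(\infty,k)$ and $\mathrm D(\infty,k)$.*

*(iii) For every $k$,*
$$\mathrm D(\infty,k)\le\mathrm P\le\mathrm P(\infty,k)\le\mathrm D(\infty,k)+\omega_{\Lambda_0}(1/k).$$

Theorem 1 implies the theorem of SLW, with one support that serves all tolerances. Like SLW, we truncate a distribution and restore privacy by mixing in a strictly feasible one. The additional observation is that this repair costs a bounded amount *per unit of removed mass*. Truncation far from the origin is therefore a strict improvement.

### 2.3 Symmetric Convex Loss Functions

The radius $\Lambda_0$ is at least $1/\delta$, which is too large in practice. For the following class, which contains $c(x)=|x|^q$ for all $q\ge1$, we obtain a radius that is logarithmic in $1/\delta$ and independent of the loss.

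**Assumption 2 (Symmetric Convex Loss).** The function $c$ is even and convex, and $c(x)>c(0)$ for $x\ne0$.

**Theorem 2.** *Let Assumption 2 hold, and set*
$$\Lambda_1:=\lceil R\rceil+\lceil e^{\varepsilon/2}\rceil+2.$$
*Every optimal solution of $\mathrm P$ is supported on $[-\Lambda_1,\Lambda_1]$. Moreover, for every $k$,*
$$\mathrm P(\Lambda,k)=\mathrm P(\infty,k)\quad\forall\Lambda\ge\Lambda_1,\qquad\mathrm D(\Lambda,k)=\mathrm D(\infty,k)\quad\forall\Lambda\ge3\Lambda_1,$$
*and $\mathrm P(\infty,k)-\mathrm D(\infty,k)\le\omega_{\Lambda_1}(1/k)$.*

Intuitively, a tail is worth keeping only while its loss is below the value of the privacy budget that it saves. We bound this value by comparing $\mathrm P$ with a truncated staircase distribution. Neither leading term of $\Lambda_1$ can be dropped.

**Proposition 1.** *(i) Every distribution feasible in $\mathrm P$ assigns positive mass to $\{|x|\ge\lceil R\rceil-1\}$.*

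*(ii) Let $c(x)=|x|$ and $\delta=\exp(-e^{\varepsilon/2})$, so that $R\le1+e^{\varepsilon/2}/\varepsilon$. For all sufficiently large $\varepsilon$, no optimal solution of $\mathrm P$ is supported on $[-e^{\varepsilon/2}/10,\,e^{\varepsilon/2}/10]$, and $\liminf_k\mathrm P(\Lambda,k)>\mathrm P$ for all $\Lambda\le e^{\varepsilon/2}/10$.*

For bounded $\varepsilon$, the radius of the optimal noise is thus $R+\mathcal O(1)$, uniformly over $\delta$ and over all losses satisfying Assumption 2. For large $\varepsilon$, it can exceed $R$ by an unbounded factor.

**Example 1 (cont'd).** Here $R\approx13.66$, so every optimal noise has a radius between $13$ and $18$. The curator loses nothing by fixing $\Lambda=18$, whichever grid she uses.

## 3 Second-Order Convergence in the Granularity

For locally Lipschitz losses, Theorem 1 gives a gap of $\mathcal O(1/k)$. The upper bound is typically much more accurate than this gap suggests.

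**Theorem 3.** *Let $\rho=\Lambda_0$, or let $\rho=\Lambda_1$ if Assumption 2 holds. Suppose that on $[-\rho-1,\rho+1]$,*
$$c(x)=c_1(x)+\int(x-s)_+\,\mathrm d\nu(s),\tag{3}$$
*where $c_1(x)-Mx^2/2$ is concave for some $M\ge0$ and $\nu$ is a non-negative measure of total mass $K<\infty$. Then, for all $k\in\mathbb N$,*
$$\mathrm P(\rho,k)-\mathrm{err}(k)\le\mathrm P\le\mathrm P(\rho,k),\qquad\mathrm{err}(k):=\frac M{6k^2}+K\Big(\frac{e^\varepsilon}{16k^2}+\frac\delta{4k}\Big).$$

Condition (3) holds with $K=0$ for every twice continuously differentiable loss. It holds with $M=0$ for every convex loss, including the pinball loss. The new lower bound $\mathrm P(\rho,k)-\mathrm{err}(k)$ requires no second linear program.

The proof applies unbiased randomized rounding to an optimal noise. This device is standard in private quantization (e.g., Agarwal et al. 2018). Unbiasedness cancels the first-order error away from the kinks, and privacy limits the mass near each kink.

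The next result shows that the original bounds cannot certify this accuracy, and that both orders in $\mathrm{err}(k)$ are necessary.

**Proposition 2.** *(i) Under Assumption 2, for all $\Lambda$ and all $k\ge4$,*
$$\mathrm P(\Lambda,k)-\mathrm D(\Lambda,k)\ge\frac{2(1-\delta)\,(c(1/4)-c(0))}{(1+e^\varepsilon)\,k}.$$
*For $c(x)=|x|$, the gap is at least $1/(2k)$.*

*(ii) For all $\varepsilon$, $\delta$, $\eta\in(0,1)$ as above and $\alpha\in\{1,2\}$, there is a loss satisfying Assumption 1 and (3), with $K=2$ if $\alpha=1$ and $K=0$ if $\alpha=2$, such that*
$$\mathrm P(\infty,k)-\mathrm P\ge\frac{(1-\eta)\,\delta}{(\alpha+1)\,k^\alpha}\qquad\forall k\in\mathbb N.$$

In part (ii), $\varepsilon>0$ is arbitrary. The case $\alpha=1$ shows that even the constant in the term $K\delta/(4k)$ is best possible.

Introducing one auxiliary variable for each positive part in (1) turns $\mathrm P(\Lambda,k)$ into a linear program with $\mathcal O(\Lambda k^2)$ variables and constraints. Applying Theorem 3 with $(M,K)=(2,0)$ and $(M,K)=(0,2)$ gives the following.

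**Corollary 1.** *Let $\xi>0$. A private noise with expected loss at most $\mathrm P+\xi$ is obtained from one linear program with $\mathcal O(\Lambda_1k^2)$ variables and constraints, where*
$$k=\big\lceil(3\xi)^{-1/2}\big\rceil\ \text{ for }c(x)=x^2,\qquad k=\Big\lceil\max\Big\{\frac\delta\xi,\frac{e^{\varepsilon/2}}{2\sqrt\xi}\Big\}\Big\rceil\ \text{ for }c(x)=|x|.$$

For the $\ell_2$-loss, fixed $\varepsilon$ and small $\delta,\xi$, this uses $\mathcal O(\xi^{-1/2}\log(1/\delta))$ cells. The choices in the proof of SLW lead to $\Omega(\xi^{-2}\delta^{-1})$ cells.

**Example 1 (cont'd).** With $\Lambda=18$ and $k=100$, the computed noise is within $3.4\cdot10^{-5}$ of optimal. The original bounds need $k>14{,}000$ to certify this accuracy.

## 4 Multi-Dimensional Noise Optimization

Let the query now take values in $\mathbb R^d$. Let its differences across neighboring databases range over a compact symmetric convex set $S$, scaled so that $[-s,s]^d\subseteq S\subseteq[-1,1]^d$ for some $s>0$. Denote by $\mathrm P_S$ the problem $\mathrm P$ on $\mathbb R^d$ with shifts $t\in S$. We read Assumption 1, condition (2) and $\omega$ in the maximum norm, with $n=\lceil d/\delta\rceil$.

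The cells are now the cubes $I_i=\beta(i+[0,1)^d)$. For $T\subseteq\mathbb R^d$, let $\mathrm{LP}(T,\Lambda,g)$ minimize $\sum_ig_ip_i$ over the probability vectors carried by the cubes in $[-\Lambda,\Lambda)^d$, subject to
$$\sum_{i\in\mathbb Z^d}(p_i-e^\varepsilon p_{i+j})_+\le\delta\qquad\forall j\in\mathbb Z^d\text{ with }\beta j\in T.$$

**Theorem 4.** *Problem $\mathrm P_S$ has an optimal solution, and every optimal solution is supported on $[-\Lambda_0,\Lambda_0]^d$. For all $k\ge2/s$,*
$$\mathrm{LP}(S,\Lambda_0,\underline c)\le\mathrm P_S\le\mathrm{LP}\big((1+\beta/s)S,\,3\Lambda_0,\,\bar c\big),$$
*and the two bounds differ by at most $\omega_{3\Lambda_0}\big((4\Lambda_0/s+2)/k\big)$.*

The upper bound enlarges $S$ because a shift in $S$ can have neighboring grid shifts outside $S$.

## 5 Conclusions

Of the two limits in the hierarchy of SLW, the one in the support is reached at a finite radius, which we have determined up to $\mathcal O(e^{\varepsilon/2})$ for the upper bounds of symmetric convex losses. The one in the grid can be certified at second order, up to the contribution of kinks.

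Some questions remain open. Proposition 2(ii) proves sharpness over a class of losses, but not for the $\ell_1$- and $\ell_2$-losses individually. The programs of Section 4 grow exponentially with $d$. Finally, we have not treated the data dependent hierarchy of SLW.

---

# E-Companion

We abbreviate $E=e^\varepsilon$. For a finite non-negative measure $\mu$, let
$$H_t(\mu)=\sup_A\,[\mu(A)-E\mu(A+t)],\qquad H(\mu)=\sup_{|t|\le1}H_t(\mu).$$
Both functionals are subadditive and positively homogeneous. A probability measure $\gamma$ is *feasible* if $H(\gamma)\le\delta$. Integrating over level sets shows that, for bounded Borel $a\ge0$,
$$\int a\,\mathrm d\mu\le E\int a(x-t)\,\mathrm d\mu(x)+H_t(\mu)\sup a.\tag{4}$$
By regularity, $H_t(\mu)$ is the supremum of $\int[a(x)-Ea(x-t)]\,\mathrm d\mu(x)$ over continuous $a:\mathbb R\to[0,1]$. The feasible set is therefore weakly closed.

We regard $\bar c$ and $\underline c$ as step functions. We write $V(g)$ for the infimum of $\int g\,\mathrm d\gamma$ over feasible $\gamma$, and $\gamma_p$ for the *piecewise constant* measure with density $p_i/\beta$ on $I_i$.

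## A Proofs of Section 2

### A.1 Proof of Theorem 1

We use two auxiliary results. The first is essentially Lemma 1 of SLW.

**Lemma A.1.** *(i) If $\gamma$ is feasible, then $p_i=\gamma(I_i)$ satisfies $\sum_{i\in\mathbb Z}(p_i-Ep_{i+j})_+\le\delta$ for all $j\in[\pm k]$.*

*(ii) If $\sum_{i\in\mathcal I}(p_i-Ep_{i+j})_+\le\delta$ for all $j\in[\pm k]$, then $\gamma_p$ satisfies the constraints of $\mathrm P$ for all Borel $A\subseteq\bigcup_{i\in\mathcal I}I_i$.*

*Proof.* For (i), take $t=j\beta$ and let $A$ be the union of the cells with $p_i>Ep_{i+j}$. For (ii), write $t=(j+u)\beta$ with $j,j+1\in[\pm k]$ and $u\in[0,1]$. Integrating the positive part of the difference of densities gives
$$\gamma_p(A)-E\gamma_p(A+t)\le\sum_{i\in\mathcal I}\big[(1-u)(p_i-Ep_{i+j})_++u(p_i-Ep_{i+j+1})_+\big]\le\delta.\qquad\square$$

**Lemma A.2.** *Let $B=[-\Lambda_0,\Lambda_0)$ and $g\in\{c,\bar c,\underline c\}$. Let $\gamma$ be a probability measure with $\int g\,\mathrm d\gamma<\infty$ that satisfies the constraints of $\mathrm P$ for all $A\subseteq B$. If $\tau:=1-\gamma(B)>0$, then some feasible $\gamma'$ concentrated on $B$ has $\int g\,\mathrm d\gamma'<\int g\,\mathrm d\gamma$. If $\gamma$ is piecewise constant, so is $\gamma'$.*

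*Proof.* Let $\sigma$ be uniform on $[-n,n)$, so that $H(\sigma)\le1/(2n)\le\delta/2$. Set
$$w=2\tau(1+E/\delta),\qquad\gamma'=\frac{\gamma|_B+w\sigma}{1-\tau+w}.$$
For all $A$ and $|t|\le1$,
$$\gamma(A\cap B)\le E\gamma((A\cap B)+t)+\delta\le E\gamma|_B(A+t)+E\tau+\delta.$$
Hence $H(\gamma|_B+w\sigma)\le\delta+E\tau+w\delta/2=\delta(1-\tau+w)$, and $\gamma'$ is feasible.

Let $C=\max_{|y|\le n}c(y)$. The closure of every cell outside $B$ lies in $\{|x|\ge\Lambda_0\}$, so (2) gives $g>2(1+E/\delta)C$ outside $B$. Thus $w\int g\,\mathrm d\sigma\le wC<\int_{B^c}g\,\mathrm d\gamma$. Since $1-\tau+w\ge1$, the claim follows. $\square$

**Proof of Theorem 1.** By Lemma A.2, we may restrict $\mathrm P$ to the feasible measures on $[-\Lambda_0,\Lambda_0]$. They form a nonempty weakly compact set, so the minimum is attained. The strict inequality in Lemma A.2 shows that every minimizer is concentrated on $B$. This proves (i).

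Let $\Lambda\ge\Lambda_0$. Both bounding problems have minimizers, since the cell masses of $\sigma$ are feasible. By Lemma A.1, a vector $p$ carried by $B$ satisfies (1) if and only if $\gamma_p$ is feasible. By Lemmas A.1(ii) and A.2, the minimizers of both problems are carried by $B$. Both problems therefore reduce to a minimization over the feasible piecewise constant measures on $B$, which proves (ii).

The same lemmas replace any feasible measure by one of this form without increasing its cost under $\bar c$ or $\underline c$. Hence
$$\mathrm P(\infty,k)=V(\bar c),\qquad\mathrm D(\infty,k)=V(\underline c).\tag{5}$$
Part (iii) now follows from $\underline c\le c$, from $\int c\,\mathrm d\gamma_p=\sum_i\bar c_ip_i$, and from $\bar c-\underline c\le\omega_{\Lambda_0}(\beta)$ on $B$. $\square$

### A.2 Proof of Theorem 2

Lemma A.3 constructs feasible distributions, and Lemma A.4 shows that they are nearly optimal. Lemma A.5 uses this to bound the marginal value of $\delta$. Lemma A.6 compares that value with the saving from truncation.

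To treat $c$, $\bar c$ and $\underline c$ together, we consider losses
$$g(x)=\phi(\langle|x|\rangle),\tag{6}$$
where $\phi:[0,\infty)\to\mathbb R_+$ is convex and strictly increasing, and either $\langle y\rangle=y$ or $\langle y\rangle=\beta\lfloor y/\beta\rfloor$. In both cases, $\langle m+u\rangle=m+\langle u\rangle$ and $0\le\langle u\rangle\le u$ for integers $m\ge0$ and $u\in[0,1)$. For $r\in\mathbb N$ and $0\le m<r$, put
$$\pi_m=\frac{E^{-m}}{\sum_{l=0}^{r-1}E^{-l}},\qquad\delta_r=\frac{\pi_{r-1}}2=\frac{E-1}{2(E^r-1)}.$$
We will use the identities
$$\delta=\frac{E-1}{2(E^R-1)},\qquad E-1+2\delta_r=\frac{E-1}{1-E^{-r}},\qquad E-1+2\delta=\frac{E-1}{1-E^{-R}}.\tag{7}$$

**Lemma A.3.** *Let $q$ be a non-increasing probability density on $[0,1)$ with $\sup q\le E\inf q$. Let $\sigma$ have density $\pi_mq(u)/2$ at $|x|=m+u<r$ and density zero elsewhere. Then $H(\sigma)\le\delta_r$.*

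*Proof.* The function $m+u\mapsto E^{-m}q(u)$ is non-increasing on $[0,\infty)$, and a unit step divides it by $E$. The density $f$ of $\sigma$ thus satisfies $f(x)\le Ef(x+t)$ whenever $|t|\le1$ and $|x+t|<r$. For fixed $t$, the other points of $(-r,r)$ lie in one of the two outermost unit intervals, each of which has mass $\delta_r$. $\square$

Define $\zeta(u)=\sum_{m<r}\pi_mg(m+u)$ on $[0,1)$. This function is non-decreasing and right-continuous. Let $\bar\zeta$ be the unique number for which
$$Z_+=EZ_-,\qquad\text{where }Z_+=\int_0^1(\zeta-\bar\zeta)_+\,\mathrm du,\quad Z_-=\int_0^1(\bar\zeta-\zeta)_+\,\mathrm du.$$
Set $a_-=\bar\zeta-\zeta(0)$, $a_+=\sup\zeta-\bar\zeta$ and $\kappa=g(r)-\zeta(0)$. All three are non-negative.

**Lemma A.4.** *For every $r\in\mathbb N$, some probability measure $\sigma$ has $H(\sigma)\le\delta_r$ and $\int g\,\mathrm d\sigma=\bar\zeta$. Moreover,*
$$V(g)\ge\bar\zeta-2\delta\Big(a_-+\frac{a_+}E\Big)-\frac{2(\delta-\delta_r)\,\kappa}{E-1+2\delta_r}.$$

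*Proof.* For the first claim, apply Lemma A.3 with $q$ proportional to $E$ on $\{\zeta<\bar\zeta\}$ and to $1$ elsewhere.

For the second, let $\gamma$ be feasible and $X\sim\gamma$. Let $\mu$ be the law of $|X|$ and $Q$ the law of its fractional part. For $A\subseteq[0,\infty)$ and $t\in(0,1]$, adding the constraints for $(A,t)$ and $(-A,-t)$ gives
$$\mu(A)\le E\mu(A+t)+2\delta.\tag{8}$$

*Step 1: the unit shift.* This step is a dual certificate in the spirit of Geng and Viswanath (2016a). Define $h(m+u)=\kappa+\zeta(u)-g(m+u)$ for $m<r$, and $h=0$ on $[r,\infty)$. Since $\kappa+\zeta(u)\ge g(r)$, the values $h(m+u)$ are non-negative and non-increasing in $m$. Convexity gives $\zeta(u)-\zeta(0)\le g(r+u)-g(r)$, and therefore
$$g(m+u)\ge\kappa+\zeta(u)-h(m+u)\qquad\forall m\ge0.\tag{9}$$
Let $b=\kappa/(E-1+2\delta_r)$. Since $\sum_{m<r}\pi_mh(m+u)=\kappa$, (7) yields $\sum_{m\ge0}E^{-m-1}h(m+u)=b$ for every $u$. The function
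$$a(y)=b-\sum_{m\ge1}E^{-m}h(y+m),\qquad y\ge-1,$$
thus vanishes on $[-1,0)$. It satisfies $a(y)\le a(y+1)\le b$, so it takes values in $[0,b]$. For $y\ge0$ we have $a(y)-Ea(y-1)=h(y)-(E-1)b$. By (4) and (8), $\int h\,\mathrm d\mu\le(E-1+2\delta)b$. Integrating (9) gives
$$\int g\,\mathrm d\gamma\ge\int\zeta\,\mathrm dQ-2(\delta-\delta_r)b.\tag{10}$$

*Step 2: the fractional shifts.* Let $I,J\subseteq[0,1)$ be disjoint intervals with $I$ to the left of $J$. Applying (8) to the points whose fractional part lies in $I\cap(J-t)$ gives
$$Q(I\cap(J-t))\le EQ((I+t)\cap J)+2\delta.$$
Integrating over $t\in J-I$, an interval of length $|I|+|J|$ within $(0,1)$, yields
$$|J|\,Q(I)\le E\,|I|\,Q(J)+2\delta(|I|+|J|).$$
This also holds if $I$ or $J$ is empty. Take $I=\{\zeta<\bar\zeta-v\}$ and $J=\{\zeta>\bar\zeta+v'\}$, and integrate over $(v,v')\in(0,a_-)\times(0,a_+)$:
$$Z_+\int(\bar\zeta-\zeta)_+\,\mathrm dQ\le EZ_-\int(\zeta-\bar\zeta)_+\,\mathrm dQ+2\delta(a_+Z_-+a_-Z_+).$$
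If $Z_+>0$, division by $Z_+=EZ_-$ gives $\int\zeta\,\mathrm dQ\ge\bar\zeta-2\delta(a_-+a_+/E)$. If $Z_+=0$, then $\zeta\equiv\bar\zeta$ by right-continuity, and the same bound holds. Together with (10), this proves the lemma. $\square$

**Lemma A.5.** *Write $V=V(g)$. There is $\lambda\ge0$ such that*
$$\int g\,\mathrm d\mu\ge(V+\lambda\delta)\,\mu(\mathbb R)-\lambda H(\mu)\tag{11}$$
*for all finite measures $\mu\ge0$, and such that $z:=V+\lambda(E-1+2\delta)/2<\phi(\Lambda_1)$.*

*Proof.* As a function of the privacy parameter $\delta\in[0,1]$, the value $V(g)$ is convex, non-increasing and finite on $(0,1]$. Let $-\lambda$ be a subgradient at $\delta$. This gives (11) for probability measures, and homogeneity extends it to all $\mu$.

Take $r=\lceil R\rceil+1$, so that $\delta_r<\delta$, and let $\Gamma=\bar\zeta-V$. Applying (11) to the measure $\sigma$ of Lemma A.4 gives $\lambda\le\Gamma/(\delta-\delta_r)$. The bound on $\Gamma$ from the same lemma then shows that
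$$z\le\bar\zeta+\Gamma\,\frac{E-1+2\delta_r}{2(\delta-\delta_r)}\le\bar\zeta+\kappa+\Big(a_-+\frac{a_+}E\Big)\frac{\delta(E-1+2\delta_r)}{\delta-\delta_r}.$$
By (7), the last fraction equals $(E-1)/(1-E^{R-r})\le E$. Since $\bar\zeta+\kappa=\phi(r)+a_-$, we obtain
$$z\le\phi(r)+(a_-+a_+)+Ea_-.$$

Let $s=\phi(r)-\phi(r-1)>0$. Convexity gives $\zeta(u)\le\zeta(0)+su$, so $a_-+a_+\le s$. With $v=a_-/s$, it also gives $Z_-\ge sv^2/2$ and $Z_+\le s(1-v)^2/2$. Hence $Ev^2\le(1-v)^2$, that is, $v\le1/(1+\sqrt E)$. Consequently,
$$z<\phi(r)+s(1+\sqrt E)\le\phi(r)+s(\Lambda_1-r)\le\phi(\Lambda_1).\qquad\square$$

**Lemma A.6.** *Let $m\in\mathbb N$ and $\Lambda\in\mathbb N\cup\{\infty\}$ with $m\le\Lambda$. Let $\gamma$ be a probability measure that satisfies the constraints of $\mathrm P$ for all $A\subseteq[-\Lambda,\Lambda]$, and let $\tau=\gamma(\{|x|>m\})$. Then*
$$\int g\,\mathrm d\gamma\ge V+\tau\Big(\phi(m)-z-\frac\lambda{2(\Lambda-m+1)}\Big).$$

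*Proof.* Averaging $\gamma$ with its reflection preserves the hypothesis, the cost and $\tau$. We may thus assume that $\gamma$ is symmetric. Let $\mu=\gamma|_{[-m,m]}$, $t\in[0,1]$ and $A\subseteq[-m,m]$. For an integer $l$ with $m\le l\le\Lambda$, the constraint for the event $A\cup(m,l]$ gives
$$\mu(A)+\gamma((m,l])\le E\mu(A+t)+E\gamma((m,l+1])+\delta.$$
Hence $\mu(A)-E\mu(A+t)\le\delta+(E-1)\tau/2+\gamma((l,l+1])$. The $\Lambda-m+1$ intervals $(l,l+1]$ have total mass at most $\tau/2$. Taking the infimum over $l$, and using symmetry for $t<0$, we get
$$H(\mu)\le\delta+\frac\tau2\Big(E-1+\frac1{\Lambda-m+1}\Big).$$
The claim follows from (11) and $\int g\,\mathrm d\gamma\ge\int g\,\mathrm d\mu+\tau\phi(m)$. $\square$

**Proof of Theorem 2.** Lemma A.6 with $m=\Lambda_1$ and $\Lambda=\infty$, together with Lemma A.5, shows that every feasible minimizer of a loss (6) is supported on $[-\Lambda_1,\Lambda_1]$. The choice $g=c$ proves the first claim.

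Now take $\langle y\rangle=\beta\lfloor y/\beta\rfloor$, with $\phi(y)=\beta^{-1}\int_y^{y+\beta}c$ for $\bar c$ and $\phi=c$ for $\underline c$. In each case, $g$ dominates the step function and equals it off the grid points. The piecewise constant minimizers from Theorem 1 therefore also minimize $g$, and $V(g)$ equals the corresponding value in (5). These minimizers are thus supported on $[-\Lambda_1,\Lambda_1]$. For $\Lambda\ge\Lambda_1$, this proves $\mathrm P(\Lambda,k)=\mathrm P(\infty,k)$ and $\mathrm D(\Lambda,k)\le\mathrm D(\infty,k)$. Evaluating $\bar c$ at the minimizer for $\underline c$ proves the bound on the gap.

Finally, let $\Lambda\ge3\Lambda_1$, let $p$ be feasible in $\mathrm D(\Lambda,k)$, and let $g$ correspond to $\underline c$. By (7), $1/(E-1+2\delta)\le\varepsilon R/(E-1)\le R$. Since $V\ge\phi(0)$,
$$\frac\lambda2=\frac{z-V}{E-1+2\delta}\le R\,(\phi(\Lambda_1)-\phi(0)).$$
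By Lemma A.1(ii), we can apply Lemma A.6 to $\gamma_p$ with $m=2\Lambda_1$. We have $\Lambda-m+1\ge R$, and convexity gives $\phi(m)-z\ge\phi(\Lambda_1)-\phi(0)$. The bracket in Lemma A.6 is thus non-negative, so $\sum_i\underline c_ip_i\ge V=\mathrm D(\infty,k)$. $\square$

### A.3 Proof of Proposition 1

*(i)* Let $T_m=\gamma([m,\infty))$. After a reflection if necessary, $T_0\ge1/2$. The constraints $T_m\le ET_{m+1}+\delta$ give
$$T_m+\frac\delta{E-1}\ge E^{-m}\Big(\frac12+\frac\delta{E-1}\Big)=E^{R-m}\frac\delta{E-1}.$$
Hence $T_m>0$ for every integer $0\le m<R$.

*(ii)* We use the staircase mechanism of Geng and Viswanath (2016b): for sensitivity $\Delta$, there is an $(\varepsilon,0)$-DP noise with expected absolute value $\Delta P_0$, where $P_0=\sqrt E/(E-1)$. Let $\sigma$ be its law for $\Delta=1/2$. Then $H_t(\sigma)=0$ for $|t|\le1/2$, and $H_t(\sigma)\le1$ for all $t$. Lemma A.4 with $r=1$ and the staircase with $\Delta=1$ give
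$$\frac1{1+\sqrt E}-2\delta\le\mathrm P\le P_0.\tag{12}$$
Suppose that an optimal $\gamma$ is supported on $[-\rho,\rho]$ with $\rho=\sqrt E/10$. We may take $\gamma$ symmetric. Let $f$ be an even density of its absolutely continuous part that vanishes outside $[-\rho,\rho]$, and let $Z=\{f=0\}$. We improve $\gamma$ by adding mass on $Z$.

*Step 1: $Z$ is small near the origin.* Remove a Lebesgue null set from $Z\cap[0,1]$ to obtain $Z'$ with $\gamma(Z')=0$. Then $\gamma(Z'+t)\le\delta$ for $|t|\le1$. Integration over $t$ gives $|Z'|\,\gamma([0,1])\le2\delta$. For large $\varepsilon$, (12) and Markov's inequality give $\gamma([0,1])\ge1/4$. Hence $|Z\cap[0,1]|\le8\delta$.

*Step 2: the added mass.* Let $\nu$ have density $v(x)=e^{-2|x|}\mathbf 1_Z(x)$, and let $m=\int_0^\infty v\ge e^{-2\rho}/2$. For large $\varepsilon$ we have $8\delta\le m/10$. For $t\in[1/2,1]$,
$$G_t:=\int_{Z^c}v(x+t)\,\mathrm dx\ge\int_t^\infty v-\int_t^\infty e^{-2y}\mathbf 1_Z(y-t)\,\mathrm dy\ge m-8\delta-e^{-2t}m\ge\frac m2.$$
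By symmetry, the same bound holds for $t\in[-1,-1/2]$.

*Step 3: its effect on privacy.* The functional $H_t$ is additive over the absolutely continuous and singular parts of a measure. For $\eta>0$ and $|t|\le1$, consider how $(f(x)-Ef(x+t))_+$ changes when $f$ is replaced by $f+\eta v$.

- If $x,x+t\notin Z$, it is unchanged.
- If $x,x+t\in Z$, it remains zero, provided that $\varepsilon\ge2$.
- If $x\in Z$ and $x+t\notin Z$, it grows by at most $\eta\,\mathbf 1[0<f(x+t)<E\eta]$.
- If $x\notin Z$ and $x+t\in Z$, the change is at most $-E\eta v(x+t)+E\eta\,\mathbf 1[0<f(x)<E\eta]$.

As $f$ has bounded support, $|\{0<f<E\eta\}|\to0$ when $\eta\to0$. Thus $H_t(\gamma+\eta\nu)\le\delta-E\eta G_t+o(\eta)$, uniformly in $|t|\le1$.

*Step 4: the contradiction.* The measure $\mu=\gamma+\eta\nu+\eta(Em/2)\sigma$ satisfies $H(\mu)\le\delta+o(\eta)$, and its mass is $1+\eta m(2+E/2)$. Its normalization is therefore feasible for small $\eta$. Optimality of $\gamma$ implies $\int(|x|-\mathrm P)\,\mathrm d(\nu+(Em/2)\sigma)\ge0$. Since $v(x)=e^{-2|x|}$ for $|x|>\rho$, we have $\int|x|\,\mathrm d\nu\le2m(\rho+1/2)$. With (12), this gives
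$$\rho+\frac12\ge\frac E4\Big(\mathrm P-\frac{P_0}2\Big)=\Big(\frac18+o(1)\Big)\sqrt E\qquad(\varepsilon\to\infty),$$
which contradicts $\rho=\sqrt E/10$.

Finally, if $\liminf_k\mathrm P(\Lambda,k)=\mathrm P$ for some $\Lambda\le\rho$, then a weak limit of minimizers would be an optimal solution of $\mathrm P$ on $[-\Lambda,\Lambda]$, which we have just excluded. $\square$

## B Proofs of Section 3

### B.1 Proof of Theorem 3

By Theorems 1 and 2, $\mathrm P(\rho,k)=V(\bar c)\ge\mathrm P$, and $\mathrm P$ has a minimizer $\gamma$ on $[-\rho,\rho]$. Let $x_i$ be the midpoint of $I_i$, and let $h_i(x)=(1-|x-x_i|/\beta)_+$. These functions satisfy $\sum_ih_i=1$, $\sum_ix_ih_i(x)=x$ and $h_i(x-j\beta)=h_{i+j}(x)$.

Set $p_i=\int h_i\,\mathrm d\gamma$. For $\mathcal I\subseteq\mathbb Z$ and $j\in[\pm k]$, inequality (4) with $a=\sum_{i\in\mathcal I}h_i$ gives $\sum_{i\in\mathcal I}(p_i-Ep_{i+j})\le\delta$. By Lemma A.1(ii), $\gamma_p$ is feasible.

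Let $Y_x$ be uniform on $I_i$ with probability $h_i(x)$. Then
$$\mathrm P(\rho,k)-\mathrm P\le\int\big(\mathbb E[c(Y_x)]-c(x)\big)\,\mathrm d\gamma(x).$$
We have $\mathbb E[Y_x]=x$ and $\operatorname{Var}(Y_x)\le\beta^2/4+\beta^2/12=\beta^2/3$. Moreover, $|Y_x|\le\rho+1$ when $|x|\le\rho$. Jensen's inequality thus gives $\mathbb E[c_1(Y_x)]-c_1(x)\le M\beta^2/6$.

It remains to bound $g_s(x):=\mathbb E[(Y_x-s)_+]-(x-s)_+\ge0$. We claim that
$$\sup_xg_s(x)\le\beta/4,\qquad\int g_s(x)\,\mathrm dx=\beta^2/8.$$
For the first bound, $\mathbb E[Y_x]=x$ implies $g_s(x)\le\mathbb E[(Y_x-x)_+]$. If $x$ is at distance $u\beta\le\beta/2$ from $\beta\mathbb Z$, this expectation equals $\beta(\frac12+u)(1-u)^2/2\le\beta/4$.

For the integral, note that $x\mapsto\mathbb E[(Y_x-s)_+]$ linearly interpolates the cell averages of $(\cdot-s)_+$ at the midpoints. Let $s$ be at distance $u\beta\le\beta/2$ from the nearest midpoint. Interpolating the midpoint values overestimates $(\cdot-s)_+$ by a triangle of area $\beta^2u(1-u)/2$. The cell averages differ from the midpoint values only in the cell containing $s$, which adds the area $\beta^2(\frac12-u)^2/2$. The two areas sum to $\beta^2/8$.

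Averaging (4) with $a=g_s$ over $t\in[-1,1]$ now gives
$$\int g_s\,\mathrm d\gamma\le\frac E2\cdot\frac{\beta^2}8+\frac{\delta\beta}4.$$
Integration with respect to $\nu$ completes the proof. $\square$

### B.2 Proof of Proposition 2

*(i)* The value $\mathrm D(\Lambda,k)$ is finite, since the unit vector at $i=\Lambda k+1$ is feasible. We may thus assume that $\mathrm P(\Lambda,k)$ has a minimizer $p$. This vector is feasible in $\mathrm D(\Lambda,k)$, so the gap is at least $\sum_i(\bar c_i-\underline c_i)p_i$. For $c(x)=|x|$, every difference $\bar c_i-\underline c_i$ equals $\beta/2$.

In general, the constraint for $A=(-1/2,1/2)$ and $t=1$ gives $\gamma_p(\{|x|\ge1/2\})\ge(1-\delta)/(1+E)$. For $k\ge4$, every cell meeting this set lies in $\{|x|\ge1/4\}$. There, the slope of $c$ is at least $4(c(1/4)-c(0))$ in absolute value. These cells therefore have $\bar c_i-\underline c_i\ge2\beta(c(1/4)-c(0))$, which proves the claim.

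*(ii)* We construct a loss that rewards a point mass. Choose $r\in\mathbb N$ with $\delta_r\le\delta$ and $r-1>1/(\eta\delta)$. Let $x_0=-r-3$ and $W=[x_0-1,x_0+1]$. Choose smooth functions $a_1,a_2:\mathbb R\to[0,1]$ as follows. The function $a_1$ vanishes on $(-\infty,0]$, equals $1$ on $[r-1,\infty)$ and has slope in $[0,\eta\delta]$. The function $a_2$ is supported in the interior of $W$ and has $a_2(x_0)=1$. With $a=a_1+a_2$, define
$$\psi(x)=a(x)-Ea(x-1),\qquad w(x)=\min\{|x-x_0|^\alpha,\ \operatorname{dist}(x,[-r,r])^2\},$$
and let $c=1-\psi+w$.

Assumption 1 holds since $\psi$ is bounded and at most $1$. The function $w(x)-x^2$ for $\alpha=2$, and the function $w(x)-2(x-x_0)_+-x^2$ for $\alpha=1$, is a minimum of concave functions. As $\psi''$ is bounded, (3) holds with the stated $K$.

Let $\sigma$ be the distribution of Lemma A.3 with $q\equiv1$, and let $f$ be its density. Then
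$$\int\psi\,\mathrm d\sigma=\int a(x)\,[f(x)-Ef(x+1)]\,\mathrm dx=\delta_r,\qquad\psi(x_0)=1.$$
Mix $\sigma$ with a point mass at $x_0$ whose weight $\theta$ solves $\theta+(1-\theta)\delta_r=\delta$. The mixture is feasible and has cost $1-\delta$. Hence $\mathrm P\le1-\delta$.

Now let $\gamma$ be feasible and piecewise constant. By (4), $\int\psi\,\mathrm d\gamma\le\delta$. Since $\psi\le\eta\delta+\mathbf 1_W$, we also have $\int\psi\,\mathrm d\gamma\le\eta\delta+\gamma(W)$. On $W$ we have $w(x)=|x-x_0|^\alpha$, whose average over any cell is at least $\beta^\alpha/(\alpha+1)$. Therefore
$$\int c\,\mathrm d\gamma-\mathrm P\ge\big((1-\eta)\delta-\gamma(W)\big)_++\gamma(W)\,\frac{\beta^\alpha}{\alpha+1}\ge\frac{(1-\eta)\,\delta\beta^\alpha}{\alpha+1}.\qquad\square$$

## C Proofs of Section 4

### C.1 Proof of Theorem 4

The uniform distribution on $[-n,n)^d$ has $H_t\le d/(2n)\le\delta/2$ for all $t\in S$. The proofs of Lemma A.2 and Theorem 1(i) therefore apply with $B=[-\Lambda_0,\Lambda_0)^d$. They show that minimizers exist and are concentrated on $B$. The cube masses of a minimizer are feasible in $\mathrm{LP}(S,\Lambda_0,\underline c)$, which proves the lower bound.

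As in Lemma A.1(ii), $H_t(\gamma_p)$ is a convex combination of the sums $\sum_i(p_i-Ep_{i+j})_+$ with $\|\beta j-t\|_\infty<\beta$. Such $j$ satisfy $\beta j\in t+(\beta/s)S$. By convexity of $S$, if $p$ satisfies the grid constraints for $T=aS$ with $a\ge1$, then $\gamma_p$ is private for all shifts in $(a-\beta/s)S$. The choice $a=1+\beta/s$ proves the upper bound.

Finally, let $p$ minimize the lower bounding problem, and let $X\sim\gamma_p$. Then $X$ is private for the shifts in $(1-\beta/s)S$. Set
$$\kappa=\frac{1+\beta/s}{1-\beta/s}\le1+\frac{4\beta}s\le3.$$
The noise $\kappa X$ is private for the shifts in $(1+\beta/s)S$ and lies in $[-3\Lambda_0,3\Lambda_0)^d$. Its cube masses are thus feasible in the upper bounding problem. Any point in the cube of $\kappa X$ is within $(\kappa-1)\Lambda_0+2\beta$ of any point in the cube of $X$. Hence
$$\bar c(\kappa X)-\underline c(X)\le\omega_{3\Lambda_0}\big((4\Lambda_0/s+2)\beta\big),$$
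and taking expectations bounds the gap. $\square$
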